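\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}

\title{An approach to optimal replicable mean estimation for every norm and every query workload in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A replicable estimator must return exactly the same answer on two independent samples, except with probability $\rho$, when its random seed is reused. Hopkins, Impagliazzo, Kane, Liu and Ye determined the sample complexity of replicable mean estimation in the Euclidean norm. They asked what happens in other norms, and whether optimal bounds can be attained efficiently. We answer both questions for {\it every} norm, up to a universal constant.

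If the covariance is at most $\Sigma$, accuracy $\eps$ takes $\Theta(\Lambda/(\eps^2\rho^2))$ samples. Here $\Lambda$ is the least value of $\Tr(\Sigma\G_f)$ over densities $f$ on the unit ball of the norm, and $\G_f$ is the Fisher information matrix of the translates of $f$. The same formula, maximized over $\Sigma$, gives the complexity of every finite workload of statistical queries at high accuracy. The optimal estimator runs in polynomial time and needs only an oracle for the norm.

Among the consequences are sharp rates for all unconditional norms and for the operator norm, and the rate $\log^3k/(\eps^2\rho^2)$ for a distribution function on $k$ points at high accuracy. We also show that adaptive sampling does not reduce the worst-case cost of estimating the biases of $d$ coins.
\end{abstract}

\section{Introduction}

\subsection{Passing the Euclidean Barrier in Replicable Estimation}

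Replicability, as formalized by Impagliazzo, Lei, Pitassi and Sorrell (2022), makes the agreement of two independent studies a property of the algorithm that analyzes them. Its basic high-dimensional problem is mean estimation, and the existing theory is built on Euclidean isoperimetry. Yet the norm is dictated by the application. A histogram is judged in $\ell_1$, a matrix in the operator norm, and a family of statistical queries by its worst query. The data, too, may vary much more in some directions than in others. Reducing such a problem to the Euclidean one can waste a power of the dimension.

We show that one quantity governs all these cases. Let $B$ be the unit ball of the norm and $\mathcal C$ a convex set of admissible covariances. Then the optimal sample size is
\begin{equation}\label{eq:main}
n\asymp\frac{\I}{\eps^2\rho^2},\qquad
\I=\sup_{\Sigma\in\mathcal C}\ \inf_{f\text{ on }B}\ E_f\big[\nabla\log f^{\,T}\,\Sigma\,\nabla\log f\big].
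\end{equation}
Throughout, $\asymp$ hides only universal constants. Our results are as follows.

(i) No replicable estimator beats \eqref{eq:main}, even on Gaussian data (Theorem \ref{thm:lower}).

(ii) A polynomial-time estimator attains \eqref{eq:main} for every norm (Theorem \ref{thm:main}).

(iii) The same estimator is optimal for each individual workload of statistical queries, once $\eps$ is small enough (Theorems \ref{thm:lower} and \ref{thm:main}).

(iv) The formula can be evaluated in concrete problems (Corollary \ref{cor:ex}).

\subsection{Replicable Estimation in the Classical Norms}

Let $\|\cdot\|$ be a norm on $\R^d$ with closed unit ball $B$. We write $|\cdot|$ and $B_2$ for the Euclidean norm and ball, $Z$ for a standard Gaussian vector, and $\varphi_t$ for the density of $N(0,tI)$. An estimator $A(\mathbf x;\omega)$ is a function of an i.i.d.\ sample $\mathbf x$ of size $n$ and an independent seed $\omega$.

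\begin{definition}{\bf (Replicable Estimator)}
An estimator is {\it $(\eps,\rho)$-replicable} on a class of distributions if, for each member with mean $\theta$ and independent samples $\mathbf x,\mathbf x'$ from it,
$$\Pr\{A(\mathbf x;\omega)\ne A(\mathbf x';\omega)\}\le\rho,\qquad
\Pr\{\|A(\mathbf x;\omega)-\theta\|>\eps\}\le\rho .$$
\end{definition}

\noindent(1) {\it Sample complexity.} Bun et al.\ (2023) and Karbasi et al.\ (2023) gave upper bounds by correlated sampling. The closest work to ours is Hopkins et al.\ (2024). For covariance at most $I$, they proved that the complexity is $\Theta(d^2/(\eps\rho)^2)$ in $\ell_2$ and $\tilde\Theta(d/(\eps\rho)^2)$ in $\ell_\infty$. They also obtained bounds for $2<p<\infty$ that match up to logarithms in a range of $\eps$. When coordinates are sampled one at a time, their lower bounds cover only non-adaptive algorithms. Banihashem et al.\ (2026) recover the $\ell_\infty$ upper bound from a general composition theorem.

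\noindent(2) {\it Computation.} The sample-optimal algorithms in those papers rely on exponential-time tilings or on correlated sampling over exponentially large sets. The polynomial-time bound of Hopkins et al.\ (2024) in $\ell_2$ is $O(d^3\log\log d/(\eps^2\rho^2\log d))$. They single out efficiency and norms other than $\ell_2$ as the two questions that their Euclidean theorem leaves.

\noindent(3) {\it Geometry.} Rounding by translates of a smooth density goes back to Kindler et al.\ (2012). Its connection with Cheeger constants and Dirichlet eigenvalues is due to Alon and Klartag (2009), and Naor (2024) developed it for random partitions of normed spaces. Novaga and Song (2026) study the Euclidean surface area of convex lattice tiles. In differential privacy, near-optimality for each workload was studied by Hardt and Talwar (2010) and Edmonds et al.\ (2020).

\subsection{The Least Fisher Information of a Norm}

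For a density $f$, the Fisher information matrix of its translates is
$$\G_f=E_f[\nabla\log f\,\nabla\log f^{\,T}]=4\int\nabla\sqrt f\,\nabla\sqrt f^{\,T}.$$
Let $\mathcal F(B)$ be the set of densities that vanish outside $B$ and have a Lipschitz square root. Let $C_1,\dots,C_m$ be positive semidefinite matrices with a positive definite sum, and let $\mathcal C$ be their convex hull. The class $\mathcal P(\mathcal C)$ consists of all distributions with covariance $\preceq\Sigma$ for some $\Sigma\in\mathcal C$.

\begin{definition}{\bf (Least Fisher Information)}
$$\Lambda_B(\Sigma)=\inf_{f\in\mathcal F(B)}\Tr(\Sigma\G_f),\qquad
\I=\I(B,\mathcal C)=\sup_{\Sigma\in\mathcal C}\Lambda_B(\Sigma).$$
\end{definition}

The function $\Lambda_B$ is nonnegative, monotone and concave, so the supremum may be restricted to positive definite $\Sigma$. For such $\Sigma$, a change of variables gives $\Lambda_B(\Sigma)=4\lambda_1(\Sigma^{-1/2}B)$, where $\lambda_1$ is the first Dirichlet eigenvalue of the Laplacian.

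\begin{definition}{\bf (Workload)}
A {\it workload} of $d$ statistical queries on a universe of size $k$ is a list $v_1,\dots,v_k\in\R^d$, where $v_a$ holds the query values at the point $a$. We assume that the differences $v_a-v_b$ span $\R^d$, and we take $\mathcal C$ to be the convex hull of the matrices $C_{ab}=(v_a-v_b)(v_a-v_b)^T$, $a<b$.
\end{definition}

A distribution $p$ on the workload has covariance $\sum_{a<b}p_ap_bC_{ab}$, so it belongs to $\mathcal P(\mathcal C)$. The spanning assumption can be met by passing to the affine hull, which changes the accuracy by at most a factor of two.

\begin{lemma}\label{lem:unc}{\bf (Two Uncertainty Inequalities)}
Let $f\in\mathcal F(B)$ and $v\ne0$.
\begin{enumerate}
\item $v^T\G_fv\ge\pi^2\|v\|^2$. In particular, $\Lambda_B(I)\ge\pi^2/R^2$ if $B\subset RB_2$.
\item If $D$ is measurable and $D(x+sv)=D(x)+s$ for all $x,s$, then $E_f|D|\ge\frac12(v^T\G_fv)^{-1/2}$.
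\end{enumerate}
\end{lemma}

\subsection{What a General Norm Demands}

The natural estimator adds noise of density $f$ to the sample mean and couples the noise across runs. Three obstacles stand in its way.

\begin{enumerate}
\item {\bf Finding the noise.} The best $f$ is a squared eigenfunction of a high-dimensional body known only through an oracle. Section 3 replaces it by the midpoint of a confined random walk.
\item {\bf Removing the dependence.} The coordinates of this noise are dependent. Section 4 generates it through logarithmically many Gaussian stages, whose total information is at most $3/2$ times that of the noise.
\item {\bf Coupling without accumulation.} If the stages or the coordinates are coupled separately, their disagreement probabilities add. Section 5 couples them so that only their squares add.
\end{enumerate}

As is usual in log-concave sampling, running times count oracle calls and operations on real numbers. These include rounding, elementary functions, the normal distribution function, standard linear algebra and uniform random draws. All integers that we form have polynomially many bits.

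\section{The Information Lower Bound}

\subsection{From Replicability to Isoperimetry}

Following Hopkins et al.\ (2024), we fix the seed and examine the regions in which one output has a majority. We measure their boundaries with a second norm $\nu$, chosen to suit the sampling model. Put
$$\Ch_\nu(B)=\inf\frac{\int\nu(\nabla g)}{\int g},$$
where the infimum is over nonzero Lipschitz $g\ge0$ that vanish outside $B$. For $\nu=|\cdot|$ this is the Cheeger constant $\Ch(B)$.

\begin{lemma}\label{lem:iso}{\bf (Isoperimetry of Replicable Estimators)}
Let $A$ be $(\eps,\rho)$-replicable, with $\rho\le1/20$, on a family indexed by its mean $\theta$ in an open set $\Theta$. Suppose that for every $\omega$ and $y$ the function $p_y(\theta)=\Pr_\theta\{A=y\mid\omega\}$ is $C^1$ and satisfies $\nu(\nabla p_y)\le M$. Then every Lipschitz density $w$ with compact support in $\Theta$ satisfies
$$\frac{\Ch_\nu(B)}{4\eps}\le16M\rho+\int\nu(\nabla w).$$
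\end{lemma}

\subsection{From Isoperimetry to Information}

Convexity allows Cheeger's inequality to be reversed without any dependence on the dimension.

\begin{fact}\label{fact:cheeger}
Every convex body $\Omega\subset\R^d$ satisfies $\lambda_1(\Omega)\le\frac{\pi^2}{4}\Ch(\Omega)^2$.
\end{fact}

See Parini (2017) for $d=2$ and Brasco (2020) for general $d$. The proof applies P\'olya's inequality to the Cheeger set of $\Omega$, which is convex by Alter and Caselles (2009).

\begin{theorem}\label{thm:lower}{\bf (Information Lower Bound)}
There is a universal $c>0$ such that the following hold for all $\rho\le1/20$.
\begin{enumerate}
\item If $\Sigma\succ0$, an $(\eps,\rho)$-replicable estimator on $\{N(\theta,\Sigma):\theta\in\R^d\}$ has $n\ge c\Lambda_B(\Sigma)/(\eps\rho)^2$. Hence one on $\mathcal P(\mathcal C)$ has $n\ge c\,\I/(\eps\rho)^2$.
\item For every workload and norm there is $\eps_0>0$, independent of $\rho$, with the following property. If $\eps\le\eps_0$, an $(\eps,\rho)$-replicable estimator on the distributions over the workload has $n\ge c\,\I/(\eps\rho)^2$.
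\item Let $\eps\le1/80$. Suppose that an algorithm makes at most $n$ flips in total of $d$ coins, choosing each coin adaptively, and estimates their biases $(\eps,\rho)$-replicably in $\ell_\infty$. Then $n\ge c\,d^2/(\eps\rho)^2$.
\end{enumerate}
\end{theorem}

Some restriction on $\eps$ is necessary in part 2, since a bounded mean needs no data when $\eps$ is large.

\section{A Samplable Density of Nearly Least Information}

Assume in this section and the next that $B_2\subset B\subset RB_2$, and fix $0<\tau\le1/32$.

\begin{definition}{\bf (Confined Walk)}
Let $j=2N+1$ be the least odd integer exceeding $dR^2\tau^{-1}\log(R^2/\tau)$. The {\it confined walk} $(w_0,\dots,w_j)$ has density proportional to $\prod_{i=1}^j\varphi_{4\tau}(w_i-w_{i-1})$ on $B^{j+1}$. Put $X=(w_N+w_{N+1})/2$. Let $f_t$ be the density of $X+\sqrt t\,Z$, and write $\G_t=\G_{f_t}$.
\end{definition}

The vector $X$ lies in $B$. By Pr\'ekopa's theorem, every $f_t$ is log-concave.

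\begin{theorem}\label{thm:walk}{\bf (Information of the Confined Walk)}
$$\Tr(\G_\tau)\le2\Lambda_B(I).$$
\end{theorem}

The walk carries out the power method for the heat operator on $B$. Its advantage over the eigenfunction is that it can be sampled by the following standard result (Lov\'asz and Vempala, 2006).

\begin{fact}\label{fact:sample}
Let $\Omega\subset\R^D$ be a convex body with $B_2\subset\Omega\subset MB_2$, and let $V:\Omega\to[0,M]$ be convex, both given by oracles. One can produce a point of $\Omega$ whose law is within total variation $\zeta$ of the density proportional to $e^{-V}$, in time polynomial in $D$, $M$ and $1/\zeta$.
\end{fact}

\section{Decomposition of the Information along the Heat Flow}

\subsection{The Information Lost at Each Scale}

Put $b_t(y)=E[X\mid X+\sqrt tZ=y]$ and $\mathbf H_t=-\nabla^2\log f_t$. Differentiation under the integral gives
\begin{equation}\label{eq:tweedie}
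\nabla\log f_t(y)=\frac{b_t(y)-y}{t},\qquad
\mathbf H_t(y)=\frac It-\frac{\Cov(X\mid X+\sqrt tZ=y)}{t^2}.
\end{equation}
Together with log-concavity, this yields $0\preceq\mathbf H_t\preceq I/t$. The next identities are classical.

\begin{lemma}\label{lem:diss}{\bf (Dissipation of Information)}
$\G_t=E_{f_t}\mathbf H_t$ and $\frac{d}{dt}\G_t=-E_{f_t}\mathbf H_t^2$.
\end{lemma}

\subsection{A Short Gaussian Chain}

The equation $\dot y_t=-\frac12\nabla\log f_t(y_t)$ is the probability flow of Song et al.\ (2021). Kim and Milman (2012) used the contractivity of such flows under log-concavity. We alternate the backward flow with fresh noise, as in the restart sampler of Xu et al.\ (2023).

\begin{definition}{\bf (Flow Chain)}
Let $L\ge1$ and $t_k=2^{L+1-k}\tau$. Let $\Phi_k$ be the flow map from time $t_k$ back to time $t_k/4$. For $x\in\R^d$, let $P^x$ be the law of $(Y_0,\dots,Y_L)$, where $Y_0-x\sim f_{t_0}$ and
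$$Y_{k+1}=x+\Phi_k(Y_k-x)+\tfrac12\sqrt{t_k}\,Z_{k+1}$$
with independent standard Gaussian vectors $Z_k$.
\end{definition}

We use the Hellinger distance $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$, for which $H^2/2\le\TV\le H$.

\begin{theorem}\label{thm:chain}{\bf (Information of the Whole Chain)}
Each $\Phi_k$ is $1$-Lipschitz, $Y_k-x\sim f_{t_k}$, and
$$H(P^x,P^{x+v})^2\le\tfrac38\,v^T\G_\tau v .$$
\end{theorem}

The bound does not depend on $L$. The score of the chain splits into orthogonal terms, and each term is charged to the information dissipated at its own scale.

\section{Correlated Sampling of Staged Laws}

\subsection{Soft Sparsification}

We shorten a distribution to a small weighted list. The list is selected by shared Poisson clocks, as in Angel and Spinka (2019) and the bottom-$k$ sketches of Cohen and Kaplan (2007). An item enters the list with weight zero, so that the weights vary continuously with the distribution.

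\begin{definition}{\bf (Soft Sparsifier)}
For $T\ge3$, put $K=\lceil e^{2T}\rceil+1$ and
$$h(u)=u\{1+(T-u)_+e^{u/2}\}\quad(u>0),\qquad h(u)=0\quad(-\infty\le u\le0).$$
Give each symbol $y$ of a countable alphabet an independent unit Poisson process $E_{y,1}<E_{y,2}<\cdots$. For a finitely supported distribution $p$, sort the numbers $E_{y,j}/p(y)$ as $\Gamma_1\le\Gamma_2\le\cdots$, with labels $y_1,y_2,\dots$. With $u_i=\log(\Gamma_{K+1}/\Gam_i)$, define
$$\mathsf S(p)=\sum_{i\le K}h(u_i)^2\delta_{y_i}\Big/\sum_{i\le K}h(u_i)^2 .$$
\end{definition}

\begin{lemma}\label{lem:sparse}{\bf (Stability of the Sparsifier)}
We have $E\,\mathsf S(p)=p$. For a universal $c_0$, if $p$ and $q$ use the same clocks, then
$$E\,H(\mathsf S(p),\mathsf S(q))^2\le(1+c_0/T^2)\,H(p,q)^2 .$$
\end{lemma}

\subsection{Merging the Lists}

A {\it staged law} generates $L$ successive blocks of $d$ integers. Given the previous blocks, the entries of a block are independent, and each has at most $M$ possible values. A {\it stage query} returns these $d$ conditional distributions. We merge lists along a binary tree, in the manner of divide-and-conquer particle methods (Lindsten et al., 2017).

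\begin{theorem}\label{thm:couple}{\bf (Coupling of Staged Laws)}
There is an algorithm that, given a staged law $P$ and a seed, outputs an exact sample of $P$. With a common seed, its outputs for $P$ and $Q$ differ with probability at most $4H(P,Q)$. It makes at most
$$N_0=\exp\big\{O\big(\log(2L)\sqrt{\log(2dL)}\big)\big\}$$
stage queries. Its remaining time and its seed length are polynomial in $N_0,d,M$ and the bit length of the symbols.
\end{theorem}

Thus the algorithm is efficient when the number of stages is logarithmic, which is what Section 4 provides.

\section{The Optimal Estimator}

\subsection{Rounding within an Arbitrary Unit Ball}

\begin{theorem}\label{thm:round}{\bf (Stable Rounding in Any Norm)}
Let $B_2\subset B\subset RB_2$ and $0<\xi\le1/2$. There are a matrix $\G\succeq0$ with $\Tr(\G)\le2\Lambda_B(I)$ and a random map $\mathsf R:\R^d\to\R^d$ such that, for all $x$ and $v$,
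$$\Pr\{\|\mathsf R(x)-x\|>2\}\le\xi,\qquad
\Pr\{\mathsf R(x)\ne\mathsf R(x+v)\}\le3\sqrt{v^T\G v}+\xi .$$
The value $\mathsf R(x)$ is computable from the seed in time polynomial in $d,R,1/\xi$ and $\log(2+|x|)$. The entries of $\G$ can be estimated within $\gamma$, with probability $1-\gamma$, in time polynomial in $d,R,1/\xi$ and $1/\gamma$.
\end{theorem}

To remove the polynomial dependence on the shape of $B$, we use the following result (Gr\"otschel et al., 1988, Section 4.6) and an averaging argument of Lieb (1983).

\begin{fact}\label{fact:john}
Given an oracle for a symmetric convex body with $r_0B_2\subset B\subset R_0B_2$, one can find a centered ellipsoid $\mathcal E$ with $\mathcal E\subset B\subset2d^{3/2}\mathcal E$ in time polynomial in $d$ and $\log(R_0/r_0)$.
\end{fact}

\begin{lemma}\label{lem:trunc}{\bf (Truncation of Long Directions)}
Suppose that $m^{-1}\sum_jC_j=I$. Let $r$ be the shortest semi-axis of $\mathcal E$, and put $R=2\sqrt m\,d^{5/2}$ and $B'=B\cap rRB_2$. Then $rB_2\subset B'$ and $\I(B',\mathcal C)\le8\,\I(B,\mathcal C)$.
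\end{lemma}

\subsection{The Estimator and Its Optimality}

One rounding map suits one covariance. To serve all of $\mathcal C$, we mix several maps by multiplicative weights (Freund and Schapire, 1999).

\medskip\noindent{\bf Least Information Estimation Procedure:}

Put $\xi=\rho/4$. All random choices come from the seed, and only Step 4 reads the data.
\begin{enumerate}
\item {\bf Normalization.} Change coordinates so that $m^{-1}\sum_jC_j=I$. Replace $B$ by $B'/r$ and $\eps$ by $r\eps$, with $B'$ as in Lemma \ref{lem:trunc}.
\item {\bf Construction of maps.} Start with weights $W_j=1$ and repeat $N_1=\lceil m\log m\rceil+1$ times:
\begin{itemize}
\item Put $\alpha_j=\frac12(W_j/\sum_iW_i+1/m)$, $\Sigma=\sum_j\alpha_jC_j$ and $U=\sqrt m\,\Sigma^{-1/2}$.
\item Take $(\G,\mathsf R)$ from Theorem \ref{thm:round} for the body $UB$, and store the map $x\mapsto U^{-1}\mathsf R(Ux)$.
\item With $\ell_j=\Tr(C_jU\G U)$, compute positive numbers $\hat\ell_j$ that, except with probability $\xi/N_1$, all lie in $[\ell_j,\ell_j+R^{-2}]$.
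\item Multiply $W_j$ by $1+\hat\ell_j/(2m\sum_i\alpha_i\hat\ell_i)$.
\end{itemize}
\item {\bf Selection.} Choose one stored map $\mathsf R_*$ uniformly at random.
\item {\bf Rounding.} Return $\frac\eps4\mathsf R_*(4\bar x/\eps)$, where $\bar x$ is the sample mean, in the original coordinates.
\end{enumerate}

\begin{theorem}\label{thm:main}{\bf (Optimal Replicable Mean Estimation in Every Norm)}
There is a universal $C$ such that, for every norm, every $\mathcal C$, every $\eps>0$ and every $\rho\in(0,1)$, the procedure is $(\eps,\rho)$-replicable on $\mathcal P(\mathcal C)$ whenever
$$n\ge C\,\frac{\I(B,\mathcal C)}{\eps^2\rho^2}.$$
Its running time is polynomial in $n,d,m,1/\rho$, in $\log(R_0/r_0)$, where $r_0,R_0$ are known inner and outer radii of $B$, and in the bit length of the numerical input.
\end{theorem}

Together with Theorem \ref{thm:lower}, this proves \eqref{eq:main} for $\rho\le1/20$, up to rounding $n$ to an integer. In particular, requiring polynomial time increases the sample complexity on $\mathcal P(\mathcal C)$ by at most a universal factor, whatever the norm.

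\subsection{Evaluating the Least Information}

\begin{corollary}\label{cor:ex}{\bf (Explicit Rates)}
\begin{enumerate}
\item If the norm is invariant under sign changes of the coordinates and $\mathcal C=\{\operatorname{diag}(\sigma_i^2)\}$, then $\I\asymp\inf_{a\in B}\sum_i\sigma_i^2/a_i^2$. In particular, for $\ell_p$ with $1\le p\le\infty$,
$$\I\asymp\Big(\sum_i\sigma_i^{2p/(p+2)}\Big)^{1+2/p}.$$
\item For the operator norm on $k\times k$ matrices and $\mathcal C=\{I\}$, $\I\asymp k^3$.
\item For the workload of threshold queries on $\{1,\dots,k\}$, with $k=4^\ell\ge4$ and the norm $\ell_\infty$, $\I\asymp\log^3k$.
\end{enumerate}
\end{corollary}

For $\sigma_i=1$, part 1 gives the rate $d^{1+2/p}/(\eps\rho)^2$ with no logarithmic gap. It also shows that part 3 of Theorem \ref{thm:lower} is sharp. In part 2, a reduction to the inscribed Euclidean ball or cube gives $k^4$. Part 3 concerns a distribution function in Kolmogorov distance. Without replicability its sample complexity is bounded independently of $k$. With replicability, at high accuracy, it is of order $\log^3k/(\eps\rho)^2$.

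\section{Conclusions and future research}

We have obtained three results on replicable mean estimation.
\begin{enumerate}
\item Its sample complexity in any norm is determined, up to a universal factor, by the least Fisher information of a density on the unit ball.
\item This complexity is attained in polynomial time with oracle access to the norm.
\item The same characterization holds for each finite workload at high accuracy.
\end{enumerate}

\subsection{Future Direction 1: Workloads at Moderate Accuracy}
On $\mathcal P(\mathcal C)$ our bounds match for every $\eps$. For a finite workload they are proved to match only for $\eps\le\eps_0$. Above that level an estimator can exploit the boundedness of the set of possible means, and we do not know the right formula.

\subsection{Future Direction 2: Practical Running Times}
The polynomial in Theorem \ref{thm:main} has high degree, mainly because the confined walk is long. A simpler log-concave density of nearly least information would shorten the computation.

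\newpage
\section{Appendix 1: Proofs of Lemmas and Theorems}

\pf{Lemma \ref{lem:unc}}
\begin{enumerate}
\item For each $x$, the interval $\{s:x+sv\in B\}$ has length at most $2/\|v\|$. Wirtinger's inequality on these intervals gives $\int(\partial_v\sqrt f)^2\ge(\pi\|v\|/2)^2$.
\item Put $J=v^T\G_fv$. For $a>0$, translation by $2av$ carries $\{D\le-a\}$ onto $\{D\le a\}$. Hence
$$\Pr\{|D|<a\}\le\TV(f,f(\cdot-2av))\le a\int|\partial_vf|\le a\sqrt J .$$
Integrating $1-a\sqrt J$ over $0\le a\le J^{-1/2}$ gives the claim.
\end{enumerate}

\pf{Lemma \ref{lem:iso}}
\begin{enumerate}
\item {\bf Test functions.} Fix $\omega$. The open sets $\{p_y>1/2\}$ are disjoint, so only countably many are nonempty. Put $\chi(p)=\min\{1,(4p-2)_+\}$, $\kappa(s)=\min\{1,(2-s)_+\}$ and
$$g_y(\theta)=w(\theta)\,\chi(p_y(\theta))\,\kappa(\|\theta-y\|/\eps).$$
This function is Lipschitz and vanishes outside $y+2\eps B$. Writing $\mathfrak c=\Ch_\nu(B)$, we obtain
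\begin{equation}\label{eq:gy}
\int\nu(\nabla g_y)\ge\frac{\mathfrak c}{2\eps}\int g_y .
\end{equation}

\item {\bf Two exceptional events.} Draw $\theta\sim w$ independently of $\omega$. Let $F_1$ be the event that $p_y(\theta)\le3/4$ for all $y$. On $F_1$ two runs agree with conditional probability $\sum_yp_y^2\le3/4$, so $\Pr(F_1)\le4\rho$. Let $F_2$ be the event that some $y$ has $p_y(\theta)>1/2$ and $\|\theta-y\|>\eps$. Accuracy gives $\Pr(F_2)\le2\rho$. Outside $F_1\cup F_2$ we have $\sum_yg_y=w$.

\item {\bf Cost of the cutoffs.} Let $l$ be the maximum of $\nu$ on the dual unit ball of $\|\cdot\|$. Almost everywhere,
$$\sum_y\nu(\nabla g_y)\le\nu(\nabla w)+4Mw\,1_{F_1}+(l/\eps)\,w\,1_{F_2}.$$
We claim that $l\le\mathfrak c$. By duality there is $v$ with $\|v\|\ge l$ and $|v^Tz|\le\nu(z)$ for all $z$. If $g\ge0$ vanishes outside $B$, then on each line $x+sv$ we have $\int|\partial_vg|\,ds\ge2\sup_sg\ge l\int g\,ds$. This proves the claim.

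\item {\bf Averaging.} Sum \eqref{eq:gy} over $y$ and average over $\omega$:
$$\frac{\mathfrak c}{2\eps}(1-6\rho)\le\int\nu(\nabla w)+16M\rho+\frac{2\rho\,\mathfrak c}{\eps}.$$
For $\rho\le1/20$ we have $(1-6\rho)/2-2\rho\ge1/4$.
\end{enumerate}

\pf{Theorem \ref{thm:lower}}

In each model below, the derivative of the probability of an event is the covariance of its indicator with the score. It is therefore at most half the standard deviation of the score in absolute value. In parts 1 and 2 we take $\nu(z)=|\Sigma^{1/2}z|$. Then $\mathfrak c=\Ch_\nu(B)=\Ch(\Sigma^{-1/2}B)$, and Fact \ref{fact:cheeger} gives $\Lambda_B(\Sigma)\le\pi^2\mathfrak c^2$.
\begin{enumerate}
\item {\bf Gaussian data.} The sample has Fisher information $n\Sigma^{-1}$, so Lemma \ref{lem:iso} applies with $M=\sqrt n/2$. Dilating $w$ sends $\int\nu(\nabla w)$ to zero. Hence $\mathfrak c\le32\eps\rho\sqrt n$.

\item {\bf Workloads.} Choose $\Sigma=\sum_{a<b}\alpha_{ab}C_{ab}\succ0$ in $\mathcal C$ with $\Lambda_B(\Sigma)\ge\I/2$, and put $\theta_0=\sum\alpha_{ab}(v_a+v_b)/2$. Draw a pair $(a,b)$ with probability $\alpha_{ab}$. Output $v_a$ with probability
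$$q_{ab}(\theta)=\tfrac12+(v_a-v_b)^T\Sigma^{-1}(\theta-\theta_0),$$
and $v_b$ otherwise. The mean is $\theta$. Let $\Theta$ be the open set on which all $q_{ab}$ lie in $(1/4,3/4)$. Even if the pair is revealed, one observation has Fisher information $\preceq\frac{16}3\Sigma^{-1}$ on $\Theta$, so we may take $M=2\sqrt n$. Fix an admissible $w$ and put $\eps_0=\mathfrak c/(8\int\nu(\nabla w))$. For $\eps\le\eps_0$, Lemma \ref{lem:iso} gives $\mathfrak c\le256\eps\rho\sqrt n$.

\item {\bf Adaptive coins.} The proof of Lemma \ref{lem:iso} uses only that two runs are independent given $(\theta,\omega)$, so it applies here. Let $\Theta=(1/4,3/4)^d$ and $\nu=\|\cdot\|_1$. Fix the seed and $v\in\{-1,1\}^d$. The score of the transcript in direction $v$ is a sum of at most $n$ martingale differences, each with conditional variance at most $16/3$. Maximizing over $v$ shows that we may take $M=2\sqrt n$.

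The line inequality in Step 3 of that proof, applied to each coordinate, gives $\Ch_\nu([-1,1]^d)\ge d$. A product $w$ of triangular densities on $[0.3,0.7]$ has $\int\nu(\nabla w)=10d\le d/(8\eps)$. Hence $d\le256\eps\rho\sqrt n$.
\end{enumerate}

\pf{Theorem \ref{thm:walk}}
\begin{enumerate}
\item {\bf A square root of $f_\tau$.} On $L^2(B)$, with functions extended by zero, let $\mathcal Kg=1_B\,(\varphi_{4\tau}*g)$. This operator is self-adjoint, is positive semidefinite and has a nonnegative kernel. Put $a_i=\langle1_B,\mathcal K^i1_B\rangle$ and $\psi=\mathcal K^N1_B$. The pair $(w_N,w_{N+1})$ has density $\psi(y)\psi(z)\varphi_{4\tau}(y-z)/a_j$. The identity
$$\varphi_{4\tau}(y-z)\,\varphi_\tau\big(x-\tfrac{y+z}2\big)=\varphi_{2\tau}(x-y)\,\varphi_{2\tau}(x-z)$$
shows that $f_\tau=u^2/a_j$, where $u=\varphi_{2\tau}*\psi$. Note that $\|u\|_2^2=a_j$ and $\|\psi\|_2^2=a_{j-1}$.

\item {\bf Information and survival.} For the unitary Fourier transform, $|\hat u(z)|^2=e^{-2\tau|z|^2}|\hat\psi(z)|^2$. The probability density $|\hat u|^2/a_j$ has second moment $\Tr(\G_\tau)/4$. By Jensen's inequality,
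$$\exp\{\tau\Tr(\G_\tau)/2\}\le a_{j-1}/a_j\le(a_0/a_j)^{1/j}.$$
The second inequality holds because $(a_i)$ is log-convex, by the spectral theorem.

\item {\bf Comparison with any density.} Let $f=\phi^2\in\mathcal F(B)$, with $\phi\ge0$. Jensen's inequality, first for the spectral measure and then for $|\hat\phi|^2$, gives
$$\langle\phi,\mathcal K^{j+2}\phi\rangle\ge\langle\phi,\mathcal K\phi\rangle^{j+2}\ge\exp\{-(j+2)\tau\Tr(\G_f)/2\}.$$
Also $0\le\mathcal K\phi\le\|\varphi_{4\tau}\|_2\,1_B$, so the left side is at most $(16\pi\tau)^{-d/2}a_j$.

\item {\bf Conclusion.} Use $a_0\le(2R)^d$ and minimize over $f$:
$$\Tr(\G_\tau)\le\Big(1+\frac2j\Big)\Lambda_B(I)+\frac d{j\tau}\log\frac{R^2}\tau .$$
Here $j\ge5$, and the last term is at most $R^{-2}\le\Lambda_B(I)/\pi^2$ by Lemma \ref{lem:unc}.
\end{enumerate}

\pf{Lemma \ref{lem:diss}}

Since $X$ is bounded, $f_t$ has Gaussian tails, its score grows linearly, and the spatial derivatives of the score are bounded. We may therefore integrate by parts, which gives the first identity. For the second, put $s=\partial_v\log f_t$. From $\partial_tf_t=\frac12\Delta f_t$ we get $\partial_ts=\frac12\Delta s+\nabla\log f_t\cdot\nabla s$. Hence
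$$\frac d{dt}\int s^2f_t=\int\Big(f_ts\Delta s+2s\nabla s\cdot\nabla f_t+\tfrac12s^2\Delta f_t\Big)=-\int|\nabla s|^2f_t ,$$
and $\nabla s=-\mathbf H_tv$.

\pf{Theorem \ref{thm:chain}}
\begin{enumerate}
\item {\bf Marginals and contraction.} The field $-\frac12\nabla\log f_t$ is smooth and globally Lipschitz for $t\ge\tau$, and the heat equation is its continuity equation. So the flow carries $f_t$ to $f_s$ between times $t$ and $s$. Since $f_{t_k/4}*\varphi_{t_k/4}=f_{t_{k+1}}$, the marginals follow by induction. In backward time the Jacobian of the flow satisfies $\dot J=-\frac12\mathbf HJ$. As $\mathbf H\succeq0$, each $\Phi_k$ is $1$-Lipschitz.

\item {\bf One stage.} In backward time, $e=v-Jv$ starts at zero and satisfies $\dot e=\frac12\mathbf H(v-e)$. Thus $e\cdot\dot e\le\frac12|e||\mathbf Hv|$, and
$$|(I-D\Phi_k)v|\le\frac12\int_{t_k/4}^{t_k}|\mathbf H_t(y_t)v|\,dt .$$
When the flow starts from $f_{t_k}$, we have $y_t\sim f_t$. Cauchy--Schwarz and Lemma \ref{lem:diss} then give
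\begin{equation}\label{eq:stage}
\frac4{t_k}E_{f_{t_k}}|(I-D\Phi_k)v|^2\le\frac34\,v^T(\G_{t_{k+2}}-\G_{t_k})v .
\end{equation}

\item {\bf Orthogonal decomposition.} The derivative of the log-density of $P^x$ with respect to $x$, in direction $v$, is
$$-\partial_v\log f_{t_0}(Y_0-x)+\sum_{k<L}\frac2{\sqrt{t_k}}\,Z_{k+1}^T\{I-D\Phi_k(Y_k-x)\}v .$$
These terms are martingale differences, so their second moments add. The bounds \eqref{eq:stage} telescope, and the total is at most
$$v^T\Big\{\G_{t_0}+\tfrac34\big(\G_{t_{L+1}}+\G_{t_L}-\G_{t_1}-\G_{t_0}\big)\Big\}v\le\tfrac32\,v^T\G_\tau v,$$
because $\G_t$ decreases in $t$ and $t_{L+1}=\tau$. Thus $\|\partial_v\sqrt{P^x}\|_2^2\le\frac38v^T\G_\tau v$ for every $x$. Integrate along the segment from $x$ to $x+v$.
\end{enumerate}

\pf{Lemma \ref{lem:sparse}}
\begin{enumerate}
\item {\bf Unbiasedness.} By superposition, $(\Gamma_i)$ is a unit Poisson process. The labels are i.i.d.\ with law $p$ and are independent of it. Hence $E\,\mathsf S(p)=p$. Moreover, $u_1,\dots,u_K$ are distributed, up to order, as independent $\mathrm{Exp}(1)$ variables.

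\item {\bf A path of lists.} Let $\vartheta\in(0,\pi/2]$ be the angle between $\sqrt p$ and $\sqrt q$; the case $p=q$ is trivial. Let $\sqrt{p_a}$, $0\le a\le1$, be the great-circle arc between them, at constant speed. For $0<a<1$ the score $s=\partial_a\log p_a$ has mean zero and variance $4\vartheta^2$ under $p_a$.

Let $V(a)$ be the vector with entries $h(\log\{\Gamma_{K+1}(a)p_a(y)/E_{y,j}\})$, where $y$ ranges over the two supports and $j\le K+1$. The number $1/\Gamma_{K+1}(a)$ is a positive order statistic of finitely many smooth functions, so $V$ is Lipschitz on $[0,1]$.

The vector $V(a)$ vanishes only if $\Gamma_1(a)=\dots=\Gamma_{K+1}(a)$, which requires a tie among three distinct labels. For that to happen at some $a$, two ratios of their clocks must lie on a fixed smooth plane curve. This has probability zero. So $\bar V=V/|V|$ is almost surely a Lipschitz curve on the sphere.

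Merging entries with the same label cannot increase an angle, by Cauchy--Schwarz. The angle $\hat\vartheta$ between $\sqrt{\mathsf S(p)}$ and $\sqrt{\mathsf S(q)}$ therefore satisfies $\hat\vartheta^2\le\int_0^1|\bar V'(a)|^2da$.

\item {\bf Its speed.} Fix $a\in(0,1)$. Almost surely there are no ties and no $u_i$ equals $T$. Put $s_i=s(y_i)$ and $s_*=s(y_{K+1})$. The only entries of $V'$ that can be nonzero are $h'(u_i)(s_i-s_*)$, $i\le K$. Normalization removes the component parallel to $V$, so
$$|\bar V'|^2\le\frac{|V'+s_*V/2|^2}{|V|^2}
=\frac{\sum_i\{h'(u_i)s_i-(h'(u_i)-h(u_i)/2)s_*\}^2}{\sum_ih(u_i)^2}.$$
Put $g=h^2$ and $b=4h'^2+(2h'-h)^2$. Let $W$ be a sum of $k=K-1$ independent copies of $g(u)$, where $u\sim\mathrm{Exp}(1)$. Average over the labels, and drop the $i$th term of the denominator in the $i$th summand. This gives
\begin{equation}\label{eq:speed}
E|\bar V'|^2\le\vartheta^2\,K\,E[b(u)]\,E[1/W].
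\end{equation}

\item {\bf The numerator.} Put $\psi(u)=e^{-u/2}h(u)=u(T-u)_++ue^{-u/2}$. Then
$$\gamma:=Eg(u)=\int_0^\infty\psi^2\ge\frac{T^5}{30},\qquad\int_0^\infty\psi'^2\le\frac{2T^3}3+1\le T^3 .$$
Since $\int\psi\psi'=0$,
$$Eb(u)=\int_0^\infty\{(2\psi'+\psi)^2+4\psi'^2\}=\gamma+8\int_0^\infty\psi'^2\le\gamma\,(1+240/T^2).$$

\item {\bf The denominator.} For $T\ge3$ we have $u^2\le g(u)\le e^Tu^2$. Hence
$$E(W-k\gamma)^4\le6k^2Eg(u)^4\le6\cdot8!\,k^2e^{4T}.$$
Also $W\ge S^2/k$, where $S$ is the sum of the $k$ exponential variables. Since $k\ge400$,
$$EW^{-2}\le\frac{k^2}{(k-1)(k-2)(k-3)(k-4)}\le\frac2{k^2}.$$
By Cauchy--Schwarz and $k\ge e^{2T}$,
$$E\frac{k\gamma}W=1+E\frac{(W-k\gamma)^2}{k\gamma W}\le1+\frac{\sqrt{12\cdot8!}\;e^{2T}}{k\gamma}=1+O(T^{-5}).$$
As $K/k\le1+e^{-2T}$, \eqref{eq:speed} yields $E\hat\vartheta^2\le(1+c_0/T^2)\vartheta^2$.

\item {\bf From angles to distances.} We have $H^2=F(\vartheta^2)$, where $F(z)=2-2\cos\min\{\sqrt z,\pi\}$. This function is concave and nondecreasing, with $F(0)=0$. So $EF(\hat\vartheta^2)\le F(E\hat\vartheta^2)\le(1+c_0/T^2)F(\vartheta^2)$.
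\end{enumerate}

\pf{Theorem \ref{thm:couple}}
\begin{enumerate}
\item {\bf The algorithm.} Build a binary tree on the $Ld$ positions by halving the set of stages, and then halving the coordinates within each stage. It has at most $D=\lceil\log_2L\rceil+\lceil\log_2d\rceil+1$ levels. Give each node an independent sparsifier with $T=\max\{3,\sqrt{c_0D}\}$.

For a node $J$ and a value $z$ of all earlier symbols, let $P_J(\cdot\mid z)$ be the conditional law of the symbols in $J$. At a leaf, let $\hat P_J(\cdot\mid z)$ be its sparsification. At a node with children $J',J''$, let $\hat P_J(\cdot\mid z)$ be the sparsification of
$$(y',y'')\mapsto\hat P_{J'}(y'\mid z)\,\hat P_{J''}(y''\mid z,y').$$
At the root, output the minimizer of $E_y/\hat P(y)$, where the $E_y$ are fresh shared $\mathrm{Exp}(1)$ variables. The two subtrees of a node have independent clocks. So induction gives $E\hat P_J(\cdot\mid z)=P_J(\cdot\mid z)$, and the output has law $P$.

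\item {\bf Stability.} Joint laws with first marginals $p,q$ and conditionals $P_y,Q_y$ satisfy
\begin{equation}\label{eq:chainrule}
H(P,Q)^2=H(p,q)^2+\sum_y\sqrt{p(y)q(y)}\,H(P_y,Q_y)^2 .
\end{equation}
Unbiasedness and Cauchy--Schwarz give $E\sqrt{\hat p(y)\hat q(y)}\le\sqrt{p(y)q(y)}$. Suppose that both children of a node inflate the expected squared distance by at most a factor $\lambda$, for every fixed history. By \eqref{eq:chainrule} and independence, their combination also inflates it by at most $\lambda$. Lemma \ref{lem:sparse} adds a factor $1+1/D$ at each level. At the root, therefore, $EH(\hat P,\hat Q)^2\le e\,H(P,Q)^2$.

\item {\bf The last draw.} Given the lists, both runs select a point $y$ of their common support with probability
$$\Big(\sum_z\max\Big\{\frac{\hat P(z)}{\hat P(y)},\frac{\hat Q(z)}{\hat Q(y)}\Big\}\Big)^{-1}\ge\frac{\min\{\hat P(y),\hat Q(y)\}}{1+\TV(\hat P,\hat Q)}.$$
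Summing over $y$ bounds the disagreement probability by $2E\TV(\hat P,\hat Q)\le2\sqrt e\,H(P,Q)\le4H(P,Q)$.

\item {\bf Time.} Here $K=\exp\{O(\sqrt D)\}$. A node that spans several stages calls its left child once and its right child at most $K$ times. So at most $(K+1)^{\lceil\log_2L\rceil}$ stages are evaluated. Within a stage the right list does not depend on $y'$, and each node is evaluated once. Each sparsification reads $K+1$ clocks for each of at most $\max\{M,K^2\}$ symbols.

\item {\bf Seed.} Let $k$ be the resulting polynomial bound on the number of exponential increments that two runs read at one node. Encode the index of an increment as an integer $i$. Generate the increment as $-\log(\sum_{l<k}a_li^l\bmod1)$, where the $a_l$ are independent uniform variables belonging to that node. A nonsingular integer Vandermonde matrix preserves the uniform measure on the torus, so any $k$ increments are independent. The indices read at a node depend only on the clocks of nodes that precede it in post-order. Treat the last draw as one more node. The joint law of any two runs is then the same as with fully independent clocks.
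\end{enumerate}

\pf{Theorem \ref{thm:round}}
\begin{enumerate}
\item {\bf Parameters.} Put $\tau=\xi/(16d)$, $\G=\G_\tau$ and $\beta=\xi^2/128$. The trace bound is Theorem \ref{thm:walk}. Let $L\ge1$ be least with $t_0\ge4R^2/\beta^2$, so that $L=O(\log(dR/\xi))$. Put $\zeta=\beta\sqrt\tau/(6(L+1))$.

Let $q$ round each coordinate to the nearest multiple of $\zeta/\sqrt d$. Let $\bar Z$ be $Z$ with each coordinate clipped to $[-\sqrt{d/\zeta},\sqrt{d/\zeta}]$. Then $|q(y)-y|\le\zeta$ and $\Pr(\bar Z\ne Z)\le\zeta$. Finally, put $M=R+(L+1)(1+d\sqrt{t_0/\zeta})$. In this proof, ``polynomial'' means polynomial in $d,R,1/\xi$.

\item {\bf Computing the flow.} Given $X+\sqrt tZ=y$, the confined walk has a convex quadratic potential on $B^{j+1}$. This potential is polynomially bounded when $t\ge\tau$ and $|y|\le M$. Averaging draws from Fact \ref{fact:sample} thus estimates $b_t(y)$ by a point of $B$, with any inverse-polynomial mean error, in polynomial time.

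In the variable $s=\log(t_k/t)\in[0,\log4]$, the flow is $dy/ds=(b_t(y)-y)/2$. By \eqref{eq:tweedie} this field is $\frac12$-Lipschitz in $y$. Its time derivative is controlled by the conditional covariance
$$|t\,\partial_tb_t(y)|=\frac{|\Cov(X,|X-y|^2\mid y)|}{2t}\le\frac{R(R+|y|)^2}{2\tau}.$$
The flow and its Euler approximations move toward points of $B$, so they stay in the ball of radius $\max\{|y|,R\}$. By Gr\"onwall's inequality, polynomially many Euler steps give a randomized map $\tilde\Phi_k$ with
$$E|\tilde\Phi_k(y)-\Phi_k(y)|\le\zeta,\qquad|\tilde\Phi_k(y)|\le\max\{|y|,R\}\qquad(|y|\le M).$$
Set $\tilde\Phi_k(y)=0$ for $|y|>M$. Each stage $k$ receives its own independent part $\omega_k$ of the seed, which is reused in every evaluation of $\tilde\Phi_k$.

\item {\bf The rounding map.} Define
$$W_0=x+\sqrt{t_0}\,\bar Z_0,\qquad
W_{k+1}=x+\tilde\Phi_k(q(W_k)-x)+\tfrac12\sqrt{t_k}\,\bar Z_{k+1}.$$
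By induction, $|q(W_k)-x|\le M$ always. Given the $\omega_k$, the law $\tilde P^x$ of $(q(W_0),\dots,q(W_L))$ is a staged law on the grid, with polynomially many possible values for each entry. Sample it by Theorem \ref{thm:couple}, using an independent part of the seed, and let $\mathsf R(x)$ be the last block. With $Q=2dR/\xi$, the number of stage queries is $\exp\{O(\sqrt{\log Q}\,\log\log Q)\}$, which is polynomial.

\item {\bf Comparison with the flow chain.} Recall that $\TV(N(a,tI),N(b,tI))\le|a-b|/\sqrt t$. The laws of $W_0$ and $Y_0$ are thus within $R/\sqrt{t_0}+\zeta$ in total variation. The variable $W_k$ is independent of $\omega_k$, and $\Phi_k$ is $1$-Lipschitz. So the two transition kernels, evaluated at $W_k$, have expected total variation distance at most $2\zeta/\sqrt\tau+\zeta$. Couple the chains step by step, and let $qP^x$ denote the image of $P^x$ under rounding. We obtain
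$$E\,\TV(\tilde P^x,qP^x)\le\frac R{\sqrt{t_0}}+\frac{3(L+1)\zeta}{\sqrt\tau}\le\beta .$$

\item {\bf Accuracy and stability.} The vector $Y_L-x$ has the law of $X+\sqrt{2\tau}Z$, and $\Pr\{\sqrt{2\tau}|Z|>1/2\}\le8d\tau=\xi/2$. Since $\|\cdot\|\le|\cdot|$ and $\zeta\le1/2$,
$$\Pr\{\|\mathsf R(x)-x\|>2\}\le\xi/2+\beta\le\xi .$$
Rounding does not increase the Hellinger distance. So Theorems \ref{thm:couple} and \ref{thm:chain} give
$$\Pr\{\mathsf R(x)\ne\mathsf R(x+v)\}\le4H(P^x,P^{x+v})+8\sqrt{2\beta}\le3\sqrt{v^T\G v}+\xi .$$

\item {\bf Estimating $\G$.} Let $X'$ be a conditionally independent copy of $X$ given $X+\sqrt\tau Z$. By \eqref{eq:tweedie} and Lemma \ref{lem:diss},
$$\G=\frac I\tau-\frac{E(X-X')(X-X')^T}{2\tau^2}.$$
Clipping $Z$ and using Fact \ref{fact:sample} twice, we can draw $(X,X')$ within any inverse-polynomial total variation. These vectors are bounded, so Hoeffding's inequality finishes the proof.
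\end{enumerate}

\pf{Lemma \ref{lem:trunc}}
\begin{enumerate}
\item {\bf The ball is inexpensive.} The density $a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$ has Fisher information $\pi^2/a^2$. The ball $D=rRB_2$ contains a cube of half-side $rR/\sqrt d$, and $\Sigma\preceq mI$ on $\mathcal C$. Hence
$$\Lambda_D(\Sigma)\le\frac{\pi^2md^2}{r^2R^2}=\frac{\pi^2}{4d^3r^2}\le\Lambda_B(I)\le\I(B,\mathcal C).$$
The middle inequality is Lemma \ref{lem:unc} along the shortest axis of $\mathcal E$.

\item {\bf Intersections.} Let $\phi^2\in\mathcal F(B)$ and $\psi^2\in\mathcal F(D)$, and put $u_a(x)=\phi(x)\psi(x-a)$. Then $\iint u_a^2\,dx\,da=1$. Since $\int\psi\nabla\psi=0$,
$$4\iint\nabla u_a^T\Sigma\nabla u_a\,dx\,da=\Tr(\Sigma\G_{\phi^2})+\Tr(\Sigma\G_{\psi^2}).$$
So for some $a$, the density $f\propto u_a^2$ has $\Tr(\Sigma\G_f)$ at most this sum. It is supported in $B\cap(D+a)$, and subtracting any point of that set moves it inside $2B'$. Therefore $\Lambda_{B'}(\Sigma)=4\Lambda_{2B'}(\Sigma)\le4\{\Lambda_B(\Sigma)+\Lambda_D(\Sigma)\}\le8\,\I(B,\mathcal C)$.
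\end{enumerate}

\pf{Theorem \ref{thm:main}}
\begin{enumerate}
\item {\bf Normalization.} A linear change of coordinates preserves $\I$. Truncation strengthens the accuracy requirement and multiplies $\I$ by at most $8$. Rescaling preserves $\I/\eps^2$. So we may assume that $B_2\subset B\subset RB_2$ and $m^{-1}\sum_jC_j=I$. Then $R^{-2}\le\I$ by Lemma \ref{lem:unc}.

\item {\bf One round.} Since $I/2\preceq\Sigma\preceq mI$, we have $B_2\subset UB\subset\sqrt{2m}\,RB_2$. So each use of Theorem \ref{thm:round} takes polynomial time. The stored map satisfies the two probability bounds of that theorem for the body $B$ and the matrix $U\G U$. Moreover,
$$\sum_j\alpha_j\ell_j=m\Tr(\G)\le2m\Lambda_{UB}(I)=2\Lambda_B(\Sigma)\le2\,\I .$$
Except with probability $\xi$, all the estimates $\hat\ell_j$ are correct. On that event, $s=\sum_j\alpha_j\hat\ell_j\le3\,\I$ in every round.

\item {\bf All rounds.} The numbers $z_j=\hat\ell_j/(2ms)$ lie in $[0,1]$, and their $W$-weighted average is at most $1/m$. Using $2^z\le1+z\le e^z$ on $[0,1]$, and summing over rounds in the exponent, we get for each $j$
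$$2^{\sum z_j}\le me^{N_1/m}\le e^{2N_1/m}.$$
Thus $z_j$ has average at most $3/m$ over the rounds. The average $\bar\G$ of the matrices $U\G U$ therefore satisfies $\Tr(C_j\bar\G)\le18\,\I$ for every $j$.

\item {\bf Replicability.} Put $v=4(\bar x-\bar x')/\eps$ for two independent sample means. For a distribution in $\mathcal P(\mathcal C)$, Step 3 gives $E\,v^T\bar\G v\le576\,\I/(n\eps^2)$. The stored maps use fresh parts of the seed. By Theorem \ref{thm:round} and Jensen's inequality, the two outputs differ with probability at most
$$72\sqrt{\I/(n\eps^2)}+2\xi .$$
This is at most $\rho$ when $n\ge144^2\,\I/(\eps\rho)^2$.

\item {\bf Accuracy.} Let $\Sigma\in\mathcal C$ dominate the covariance. Lemma \ref{lem:unc} gives $\pi^2E\|\bar x-\theta\|^2\le\Tr(\Sigma\G_f)/n$ for every $f\in\mathcal F(B)$. Hence
$$\Pr\{\|\bar x-\theta\|>\eps/2\}\le\frac{4\,\I}{\pi^2n\eps^2}\le\frac\rho2 .$$
Rounding moves $\bar x$ by more than $\eps/2$ with probability at most $\xi$. The theorem follows with $C=8\cdot144^2$.
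\end{enumerate}

\pf{Corollary \ref{cor:ex}}
\begin{enumerate}
\item {\bf Unconditional norms.} If $a\in B$ has positive entries, then $\prod_i[-a_i,a_i]\subset B$. The product of squared-cosine densities gives $\I\le\pi^2\sum_i\sigma_i^2/a_i^2$. Conversely, let $f\in\mathcal F(B)$. The vector with entries $a_i=E_f|x_i|$ lies in $B$, and Lemma \ref{lem:unc} gives $(\G_f)_{ii}\ge1/(4a_i^2)$. For $\ell_p$, H\"older's inequality evaluates the infimum, which is attained at $a_i\propto\sigma_i^{2/(p+2)}$.

\item {\bf The operator norm.} Here $d=k^2$ and $|x|^2\le k$ on $B$. From $d=-\int x\cdot\nabla f$ and Cauchy--Schwarz, $\Tr(\G_f)\ge d^2/k=k^3$.

For the upper bound, take $s=1/(64k)$ and $\phi(x)=\sqrt{\varphi_s(x)}\,\kappa(2\|x\|)$, with $\kappa$ as in the proof of Lemma \ref{lem:iso}. The standard bound $E\|Z\|\le2\sqrt k$ and Markov's inequality give $\int\phi^2\ge1/2$. Also $\int|\nabla\phi|^2\le d/(2s)+8\le40k^3$.

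\item {\bf Thresholds, upper bound.} Let $S:\R^k\to\R^{k-1}$ take prefix sums, so that $v_a=Se_a$. We use the tree construction of Dwork et al.\ (2010) and Chan et al.\ (2011). For $1\le i<k$, let $F_i=(i-2^o,i]$, where $2^o$ is the largest power of two dividing $i$. Each prefix is a disjoint union of at most $2\ell$ of these intervals, and each point lies in at most $2\ell$ of them.

Give the intervals independent squared-cosine noises on $[-1/(2\ell),1/(2\ell)]$, and add the noises along each prefix. This linear map is unitriangular, so it produces a density $f\in\mathcal F(B)$. A shift by $v_a-v_b$ moves at most $4\ell$ of the noises, each by $\pm1$. Hence $\Tr(C_{ab}\G_f)\le16\pi^2\ell^3$.

\item {\bf Thresholds, lower bound.} The uniform distribution has covariance $\Sigma_0=k^{-1}S\Pi S^T$, where $\Pi$ projects onto the vectors with sum zero. Let $J$ range over the $4$-adic intervals of length at least $4$, with consecutive quarters $J_1,\dots,J_4$. The vectors $z_J=1_{J_1}-1_{J_3}$ are orthogonal, have sum zero, and satisfy $|z_J|^2=|J|/2$. With $u_J=4Sz_J/|J|$, it follows that
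$$\Sigma_0\succeq\frac18\sum_J\frac{|J|}k\,u_Ju_J^T .$$

Give every vector in $\R^{k-1}$ a $k$th coordinate equal to zero, and put $M_J(x)=\max_{i\in J}x_i$. The vector $u_J$ equals $1$ on $J_2$ and $0$ on $J_4$. So part 2 of Lemma \ref{lem:unc} applies to $D_J=M_{J_2}-M_{J_4}$ in direction $u_J$. Moreover,
$$M_J\ge\frac14\sum_{i=1}^4M_{J_i}+\frac14|D_J| .$$
Let $f\in\mathcal F(B)$ and $g_J=u_J^T\G_fu_J$. Multiply the last inequality by $|J|/k$, sum over $J$ and take expectations. The sum telescopes, giving
$$2\ge E_f\Big[\max_ix_i-\frac1k\sum_ix_i\Big]\ge\frac18\sum_J\frac{|J|}k\,g_J^{-1/2}.$$
The weights $|J|/k$ sum to $\ell$, so Jensen's inequality yields $\sum_J(|J|/k)g_J\ge\ell^3/256$. Thus $\I\ge\Lambda_B(\Sigma_0)\ge\ell^3/2048$.
\end{enumerate}

\end{document}
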